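# THE SEMIDEFINITE ANALYTIC CENTER CUTTING PLANE METHOD WITH RANDOM CUTS: LINEAR CONVERGENCE AND ADAPTATION TO RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple-cut analytic center cutting plane method of Toh, Zhao, and Sun when its cuts are random. The task is to locate a fixed unknown $m\times m$ matrix $Y^*$ with $0\preceq Y^*\preceq I$. At each call the oracle draws up to $p_{\max}$ independent hyperplanes through the query point and reports the side of each on which $Y^*$ lies. No cut is dropped, shifted, or screened. Suppose that the normals are $gg^T$, with $g$ standard Gaussian, and that $Y^*$ has rank at most $r$. We prove that, with probability at least $1-\delta$, the whole working set is within distance $\epsilon$ of $Y^*$ after $O((rm+p_{\max}+\ln(\ell/\delta))\,\ell)$ cuts, where $\ell=\ln(m/\epsilon)$. The method is not told $r$, and the term $rm\ell$ is optimal for $\epsilon\le 1/(3m)$. If the normals are Gaussian symmetric matrices, the same bound holds with $m^2$ in place of $rm$. With such normals the method needs, with high probability, $\Omega(m^2\ell/\ln m)$ cuts for every singular $Y^*$, provided that $m$ is large and $e^{-m}\le\epsilon\le m^{-24}$.

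**Key words.** analytic center, cutting plane methods, random cuts, average-case complexity, low-rank matrices

**AMS subject classifications.** 90C22, 90C25, 68Q87

## 1. Introduction.

Let $\mathcal S^m$, $m\ge2$, denote the space of real symmetric matrices of order $m$, and let $\Omega_0=\{Y\in\mathcal S^m\mid 0\preceq Y\preceq I\}$. We wish to approximate a fixed unknown matrix $Y^*\in\Omega_0$ with the help of a random separating oracle. Given a query point $\hat Y\ne Y^*$, the oracle draws at most $p_{\max}$ independent copies $G_i$ of a random matrix $G\in\mathcal S^m$. For each of them it returns the side of the hyperplane $\{Y\mid G_i\bullet Y=G_i\bullet\hat Y\}$ that contains $Y^*$. We speak of *Gaussian cuts* when $G$ is a standard Gaussian element of $\mathcal S^m$, and of *rank-one cuts* when $G=gg^T$ with $g$ a standard Gaussian vector in $\mathbb R^m$.

The analytic center cutting plane method has been analyzed for oracles whose cuts are arbitrary but retain a ball of radius $\epsilon$. Goffin, Luo, and Ye [11] treated single cuts in a box, and Ye [21] and Goffin and Vial [12] treated multiple cuts. Sun, Toh, and Zhao [17] carried the method over to $\Omega_0$; see [3] for conic cuts. For multiple cuts in $\Omega_0$, Toh, Zhao, and Sun [18] bound the number of cuts by $O(m^3p_{\max}/\epsilon^2)$, up to logarithmic factors. They require that $p_{\max}\le m$ and that each batch pass a spectral test. All of these bounds are polynomial in $1/\epsilon$. A logarithmic dependence is known for modified methods, such as that of Atkinson and Vaidya [1], which drops cuts.

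The threshold of the spectral test in [18] is calibrated on Gaussian random matrices. This suggests a question that does not seem to have been considered: how does the algorithm itself behave on random cuts, and does it gain anything from working inside the semidefinite cone?

We show that it converges linearly, and that the gain from the cone depends on the shape of the cuts. Put $\ell=\ln(m/\epsilon)$ and let $\delta$ be the failure probability. For rank-one cuts and a target of rank at most $r$, accuracy $\epsilon$ in the Frobenius norm is reached after
$$O\big((rm+p_{\max}+\ln(\ell/\delta))\,\ell\big)$$
cuts (Theorem 4.6). The theorem also covers targets that are only close to rank $r$. The algorithm has no rank parameter and no trace penalty. Nevertheless, for $\epsilon\le1/(3m)$, no method based on sign information can improve the term $rm\ell$ (Proposition 5.1). The bound on the number of oracle calls decreases in proportion to the batch size for batches of up to $rm$ cuts.

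For Gaussian cuts we obtain the same bound with $m^2$ in place of $rm$. In the range of $m$ and $\epsilon$ given in Theorem 5.3, the method then needs order $m^2\ell/\ln m$ cuts even for a target of rank one.

These are average-case results. The target is fixed before the cuts are drawn, and the cuts retain the point $Y^*$ rather than a ball. We make no claim about adversarial oracles, and our absolute constants are large. On the other hand, we know of no earlier linear rate for the method when all cuts are central and all are kept.

The closest work outside [18] concerns one-bit measurements. Xu and Zhang [20] run the semidefinite analytic center method on randomly generated cuts, from a law different from ours, and prove a bound of order $m^3/\epsilon^2$. Exponential decay of the error under adaptive thresholds was obtained by Baraniuk et al. [2] for sparse vectors and by Foucart and Lynch [10] for low-rank matrices. Those schemes are designed for the purpose, use unstructured Gaussian measurements, and take the sparsity or the rank as input. For targets of rank one, see also [7] for a fixed threshold and [9] for a polyhedral approach with adaptive thresholds.

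That positivity can replace a trace penalty is known for unquantized rank-one measurements [4, 8, 13], and Lemma 4.5 uses this idea. Our use of a small-ball condition follows Mendelson [15]. What has to be supplied here is the control of thresholds that are set by the analytic center, which depends on all earlier cuts.

Our notation is as follows. We write $A\bullet X=\mathrm{Tr}(A^TX)$, and $\|X\|_F$ and $\|X\|$ for the Frobenius and spectral norms. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. We put $\bar m=m(m+1)/2$ and $t_+=\max\{t,0\}$. The symbol $\mathbb E_G$ denotes expectation over a fresh copy of $G$, with everything else held fixed. Let
$$\|X\|_G=\big(\mathbb E_G(G\bullet X)^2\big)^{1/2}.$$
For a resolution $\rho>0$ define
$$\mathcal B=\{X\in\mathcal S^m\mid \|X\|_G\le1,\ Y^*+\rho X\in\Omega_0\}.$$
By convexity of $\Omega_0$,
$$Y^*+X\in\Omega_0,\quad R\ge\max\{\rho,\|X\|_G\}\quad\Longrightarrow\quad X/R\in\mathcal B. \tag{1.1}$$

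The general analysis rests on two assumptions, with parameters $\kappa\ge1$ and $d\ge1$.

A1. $\|\cdot\|_G$ is a norm, and $\mathbb P(|G\bullet X|\le t\|X\|_G)\le\kappa\sqrt t$ for all $X\neq0$ and $t>0$.

A2. If $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of the $G_i$, then for all $n$ and $0\le\alpha\le1/\kappa$,
$$\ln\mathbb E\exp\Big(\alpha\sup_{X\in\mathcal B}\sum_{i=1}^n\xi_i\,G_i\bullet X\Big)\le d+\kappa n\alpha^2 .$$

The number $d$ is an effective dimension of $\Omega_0$ near $Y^*$, and A2 remains true if $d$ is increased. Both assumptions are verified for our two kinds of cuts in Lemma 4.5.

Section 2 states the algorithm and the properties of the center that we use. Section 3 reduces sums over cuts to a one-dimensional inequality. Section 4 derives the complexity bounds, and section 5 contains the lower bounds.

## 2. The cutting plane method with random cuts.

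A working set has the form $\Omega=\{Y\in\Omega_0\mid s_i(Y)\ge0,\ i=1,\dots,n\}$, with slacks $s_i(Y)=c_i-A_i\bullet Y$. Its analytic center minimizes
$$-\sum_{i=1}^n\ln s_i(Y)-\ln\det Y-\ln\det(I-Y).$$
Approximate centers are defined as in [18].

DEFINITION 2.1. *A matrix $Y$ with $0\prec Y\prec I$ and positive slacks is an $\eta$-approximate center of $\Omega$ if there are $x_i>0$ and $Z,V\succ0$ such that $\sum_ix_iA_i-Z+V=0$ and*
$$\sum_{i=1}^n(x_is_i(Y)-1)^2+\sum_{j=1}^m(\lambda_j(YZ)-1)^2+\sum_{j=1}^m(\lambda_j((I-Y)V)-1)^2\le\eta^2 .$$

LEMMA 2.2. *Let $Y$ be an $\eta$-approximate center of $\Omega$ with $\eta\le1/3$. Let $Y'\in\Omega$ and $q_i=s_i(Y')/s_i(Y)$. Then*
$$\sum_{i=1}^n(q_i-1)_+\le2\sum_{i=1}^n(1-q_i)_++4m, \tag{2.1}$$
$$Y'\preceq2(n+2m)\,Y. \tag{2.2}$$

*Proof.* The numbers $w_i=x_is_i(Y)$ and the eigenvalues of $YZ$ and $(I-Y)V$ lie in $[2/3,4/3]$. Taking the inner product of $\sum x_iA_i-Z+V=0$ with $Y-Y'$ gives
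$$\sum_iw_iq_i+Z\bullet Y'+V\bullet(I-Y')=\sum_iw_i+Z\bullet Y+V\bullet(I-Y).$$
Every term on the left is nonnegative. Hence $\sum w_i(q_i-1)\le8m/3$, which implies (2.1). Also $Z\bullet Y'\le\frac43(n+2m)$ and $Z\succeq\frac23Y^{-1}$. Thus $\mathrm{Tr}(Y^{-1}Y')\le2(n+2m)$, which implies (2.2). □

The algorithm is that of [18], with every cut admitted.

**The multiple-cut algorithm with a random oracle.**

*Step 0.* Fix $\eta\in(0,1-\sqrt3/2)$. Set $Y_0=I/2$, $n_0=0$, and $k=0$.

*Step 1.* If $Y_k=Y^*$, stop. Otherwise choose $p_k\in\{1,\dots,p_{\max}\}$ and put $n_{k+1}=n_k+p_k$. For $n_k<i\le n_{k+1}$ the oracle returns $A_i=\sigma_iG_i/\|G_i\|_F$, where $\sigma_i$ is the sign of $G_i\bullet(Y_k-Y^*)$. Set
$$\Omega_{k+1}=\{Y\in\Omega_k\mid A_i\bullet Y\le A_i\bullet Y_k,\ n_k<i\le n_{k+1}\}.$$

*Step 2.* Compute an $\eta$-approximate center $Y_{k+1}$ of $\Omega_{k+1}$. Increase $k$ by one and return to Step 1.

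The choices of $Y_k$ and $p_k$ may depend in any measurable way on $G_1,\dots,G_{n_k}$. By A1, almost surely $Y^*$ satisfies every cut strictly, so every working set has interior points.

It is convenient to index the run by cuts instead of by calls. For $n_k<i\le n_{k+1}$ put
$$\nu(i)=n_k,\qquad X_i=Y_k-Y^*,\qquad b_i=|G_i\bullet X_i|,\qquad z_i(X)=\frac{G_i\bullet X}{G_i\bullet X_i}.$$
Thus $X_i$ is the error of the query that produced cut $i$, and $i-p_{\max}\le\nu(i)<i$. Up to a positive factor, the slack of cut $i$ at $Y^*+X$ is
$$b_i(1-z_i(X))=b_i-\sigma_iG_i\bullet X .$$
The convex sets
$$P_n=\{X\mid Y^*+X\in\Omega_0,\ z_i(X)\le1\text{ for }i\le n\}$$
decrease with $n$ and contain $0$. We have $\Omega_k=Y^*+P_{n_k}$, and $Y^*+X_h$ is an $\eta$-approximate center of $Y^*+P_{\nu(h)}$.

## 3. Decoupling of the cuts.

With $Y=Y^*+X_h$ and $Y'=Y^*$, the terms in (2.1) are functions of the ratios $z_i(X_h)$. Each ratio involves its own matrix $G_i$, and $X_h$ depends on all of them. The first lemma allows us to replace all the $G_i$ by a single fresh matrix $G$. The second lemma deals with the resulting sequence of real numbers $G\bullet X_i$.

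A random set $\mathcal I$ of indices is *predictable* if the event $\{i\in\mathcal I\}$ is determined by $G_1,\dots,G_{i-1}$. The next proof combines the contraction principle [14] with a backward replacement of the kind used by Rakhlin, Sridharan, and Tewari [16].

LEMMA 3.1. *Suppose that A2 holds and $n\ge\kappa^2d$. Let $\mathcal I\subset\{1,\dots,K\}$ be predictable, with at most $n$ elements. For $i\in\mathcal I$ let $f_i(G,t)$ be a function determined by $G_1,\dots,G_{i-1}$ that is $\gamma$-Lipschitz in $t$ and vanishes at $t=0$. Put*
$$D_i(X)=\mathbb E_Gf_i(G,G\bullet X)-f_i(G_i,G_i\bullet X).$$
*Then, with probability at least $1-e^{-d}$,*
$$\sum_{i\in\mathcal I,\ i\le h}D_i(X)\le6\kappa\gamma\sqrt{dn}\qquad\text{for all }h\text{ and all }X\in\mathcal B. \tag{3.1}$$

*Proof.* Append indices $K+1,K+2,\dots$, with $f_i=0$, until $\mathcal I$ has exactly $n$ elements. Each index is selected before its matrix is drawn, so each selected matrix has the law of $G$ given the past. We may therefore relabel $\mathcal I$ as $\{1,\dots,n\}$. By setting $f_i=0$ after the first $h$ at which (3.1) fails, we reduce to the case $h=n$.

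For a bounded function $u$ on $\mathcal B$ let $\Phi(u)=\exp(\sup_{\mathcal B}u)$. This is convex in $u$. Fix $u$, $\alpha>0$, and the past before index $i$. Let $F(X)=f_i(G,G\bullet X)$, let $F'$ be an independent copy of $F$, and let $\xi$ be an independent sign. Write $\hat G$ for the function $X\mapsto G\bullet X$. We claim that
$$\mathbb E\,\Phi(u+\alpha D_i)\le\mathbb E\,\Phi(u+\alpha\xi(F'-F))\le\mathbb E\,\Phi(u+2\alpha\xi F)\le\mathbb E\,\Phi(u+2\alpha\gamma\xi\hat G). \tag{3.2}$$
The first inequality follows from Jensen's inequality and symmetry, and the second from convexity. For the third, fix $G$ and let
$$a_\pm=\sup(u\pm2\alpha F),\qquad c_\pm=\sup(u\pm2\alpha\gamma\hat G).$$
Since $|F|\le\gamma|\hat G|$, we have $\max a_\pm\le\max c_\pm$. Since $|F(X)-F(X')|\le\gamma|\hat G(X)-\hat G(X')|$, we have $a_++a_-\le c_++c_-$. The exponential is convex and increasing, so $e^{a_+}+e^{a_-}\le e^{c_+}+e^{c_-}$. This proves (3.2).

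Apply (3.2) for $i=n,n-1,\dots,1$. At step $i$, the function $u$ consists of $\alpha\sum_{l<i}D_l$ and of the terms already replaced. The latter are built from fresh variables, on which we may condition. By A2, for $2\alpha\gamma=\sqrt{d/n}\le1/\kappa$ we obtain
$$\mathbb E\,\Phi\Big(\alpha\sum_{i=1}^nD_i\Big)\le e^{d+\kappa d}.$$
As $\alpha\cdot6\kappa\gamma\sqrt{dn}=3\kappa d$, Markov's inequality finishes the proof. □

For an integer $L\ge2$ define
$$\psi(z)=\begin{cases}0,&z\le0,\\ z/(1-z),&0\le z\le L/(L+1),\\ L,&z\ge L/(L+1).\end{cases}$$
This function is $(L+1)^2$-Lipschitz.

LEMMA 3.2. *Let $\beta>0$ and $\Lambda\ge e$, and let $y_1,\dots,y_n$ be real numbers with $\beta\le|y_i|\le\Lambda\beta$. Then*
$$\sum_{i<h}\psi(y_h/y_i)\ge\frac{n^2\ln L}{12\ln\Lambda}-\frac{nL}2 .$$

*Proof.* The value $\psi(z)$ is at least the number of $t\in\{1,\dots,L\}$ with $z\ge t/(t+1)$. Fix such a $t$, and classify the $y_i$ by their sign and by the integer part of $\ln(|y_i|/\beta)/\ln(1+1/t)$. There are at most $2(1+2t\ln\Lambda)\le6t\ln\Lambda$ classes. By the Cauchy inequality, at least $n^2/(12t\ln\Lambda)-n/2$ pairs $i<h$ lie in a common class. Each such pair has $y_h/y_i\ge t/(t+1)$. Summing over $t$ gives the result. □

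## 4. Shrinkage of the working sets and complexity.

We follow the errors through dyadic scales. Suppose that, so far, the algorithm has spent $O(d)$ cuts on each scale. We first show that all the earlier cuts together act on the current center like $O(d)$ cuts. We deduce that the working set is no larger than the current scale, up to a constant factor. Finally, if the errors stayed at this scale for too long, Lemma 3.2 would make the left side of (2.1) exceed the right side.

Assume A1, A2, and $d\ge m+p_{\max}$. Let $J\ge1$ be an integer with
$$2^J\rho\ge\max_{Y\in\Omega_0}\|Y-Y^*\|_G, \tag{4.1}$$
and put $\rho_j=2^{J-j}\rho$ for $0\le j\le J$.

We fix constants that depend only on $\kappa$, in the following order. Let
$$\theta=\frac1{16\kappa^2},\qquad\Sigma=\sum_{u\ge0}(2u+1)2^{-u/4},\qquad C_1=7\kappa\Sigma .$$
Choose $C_2\ge1$ such that
$$\theta^2C_2/64>8C_1\sqrt{C_2}+6. \tag{4.2}$$
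Put $C_3=2C_1\sqrt{C_2}+8$ and $\Lambda=4C_2/\theta$. Choose the integer $L$ such that
$$\ln L>48(2C_3+3)\ln\Lambda. \tag{4.3}$$
Finally let $M=\lceil C_0d\rceil$, where $C_0$ is so large that $M\ge\max\{36\kappa^2d,L\}$ and
$$6\kappa\sqrt{dM}+d\le\theta M/4,\qquad 6\kappa(L+1)^2\Lambda\sqrt{2dM}+Ld\le M. \tag{4.4}$$
By A1 and Chebyshev's inequality, for $X\ne0$,
$$\mathbb P(|G\bullet X|\le\theta\|X\|_G)\le\tfrac14,\qquad\mathbb P(|G\bullet X|>2\|X\|_G)\le\tfrac14. \tag{4.5}$$

Let $K=(2J+1)M$. All index sets below consist of cuts that are actually generated and have index at most $K$. The set
$$\mathcal I_j=\{i\mid\|X_i\|_G\le\rho_j\}$$
is predictable. So is the set $\mathcal I_j(n)$ of its first $n$ elements (all of them, if there are fewer). Let $T_j$ be the $M$th element of $\mathcal I_j$, with $T_j=\infty$ if there is none. The times $T_j$ are nondecreasing in $j$. Write $M_u=(2u+1)M$.

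We use four families of events, indexed by $0\le j\le J$.

(E1) For $0\le u\le J$ and all $X\in\mathcal B$, we have $\sum_{i\in\mathcal I_j(M_u)}|G_i\bullet X|\le2M_u$.

(E2) At most $4\kappa\Sigma M$ indices $i$ satisfy both $i\in\mathcal I_{j-u}(M_u)\setminus\mathcal I_{j-u+1}$ and $b_i<2^{u/2}\rho_j$ for some $1\le u\le j$.

(E3) Inequality (3.1) holds for $\mathcal I_j(M)$, with $n=M$, $\gamma=1$, and
$$f_i(G,t)=\min\{1,|t|\}\,\mathbf 1\{|G\bullet X_i|\le2\rho_j\}.$$

(E4) Inequality (3.1) holds for $\mathcal W_j=\{i\mid T_j<i\le T_j+2M\}$, with $n=2M$, $\gamma=(L+1)^2\Lambda$, and
$$f_i(G,t)=\psi\Big(\frac{C_2\rho_j\,t}{G\bullet X_i}\Big)\,\mathbf 1\{|G\bullet X_i|\ge\theta\rho_j/2\}.$$

For each $j$, the events (E3) and (E4) each fail with probability at most $e^{-d}$, by Lemma 3.1. The same holds for each pair $(j,u)$ in (E1): take $f_i(G,t)=-|t|$ and use $\mathbb E_G|G\bullet X|\le1$ and $6\kappa\sqrt{dM_u}\le M_u$.

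In (E2), an index is eligible for at most one $u$, and its eligibility is predictable. An eligible index has $\|X_i\|_G>2^{u-1}\rho_j$, so by A1 it is counted with conditional probability at most $\sqrt2\,\kappa2^{-u/4}$. These probabilities always sum to at most $\sqrt2\,\kappa\Sigma M$. The exponential of the count therefore has expectation at most $\exp((e-1)\sqrt2\,\kappa\Sigma M)\le e^{3\kappa\Sigma M}$. Hence (E2) fails with probability at most $e^{-\kappa\Sigma M}\le e^{-d}$.

There are $(J+1)^2+3(J+1)\le10J^2$ events in all. In Lemmas 4.1–4.3 we assume that all of them occur and that the run generates at least $K$ cuts. By (4.1), $\mathcal I_0=\{1,\dots,K\}$ and $T_0=M$.

Call level $j$ *timely* if $T_{l+1}\le T_l+2M$ for all $l<j$. For a timely level, $T_j\le(2j+1)M$, and
$$\mathcal I_{j-u}\cap\{1,\dots,T_j\}\subset\mathcal I_{j-u}(M_u),\qquad0\le u\le j, \tag{4.6}$$
because the set on the left has at most $M+T_j-T_{j-u}\le M_u$ elements.

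LEMMA 4.1. *Let level $j$ be timely, let $R\ge\rho_j$, and let $X/R\in\mathcal B$. Then*
$$\sum_{i\le T_j}\min\{1,|z_i(X)|\}\le C_1M\sqrt{R/\rho_j}.$$

*Proof.* The indices in $\mathcal I_j$ contribute at most $M$, and those counted in (E2) at most $4\kappa\Sigma M$. By (4.6), every other $i\le T_j$ lies in $\mathcal I_{j-u}(M_u)$ and has $b_i\ge2^{u/2}\rho_j$ for some $1\le u\le j$. For such an index,
$$\min\{1,|z_i(X)|\}\le|z_i(X)|^{1/2}\le2^{-u/4}\big(|G_i\bullet X|/\rho_j\big)^{1/2}.$$
By the Cauchy inequality and (E1), the indices belonging to a given $u$ contribute at most $\sqrt2\,M_u2^{-u/4}\sqrt{R/\rho_j}$. Summing over $u$ and using $1+4\kappa\Sigma+\sqrt2\,\Sigma\le C_1$ gives the bound. □

The square root in this estimate lets us pass from $M$ small errors to a small working set.

LEMMA 4.2. *If level $j$ is timely, then $\|X\|_G<C_2\rho_j$ for all $X\in P_{\nu(T_j)}$.*

*Proof.* Let $h=T_j$ and $R=C_2\rho_j$. If the claim fails, then by convexity there is $X\in P_{\nu(h)}$ with $\|X\|_G=R$. By (1.1), the matrices $X/R$, $X_h/R$, and $X_h/\rho_j$ belong to $\mathcal B$. We apply (2.1) with $Y=Y^*+X_h$ and $Y'=Y^*+X$, so that
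$$q_i=\frac{1-z_i(X)}{1-z_i(X_h)}\ge0,\qquad i\le\nu(h).$$

First we bound the right side of (2.1). We have
$$(1-q_i)_+\le2\min\{1,|z_i(X)|\}+2\min\{1,|z_i(X_h)|\}.$$
This is clear if $|z_i(X)|$ or $|z_i(X_h)|$ is at least $1/2$. Otherwise it follows from $1-q_i=(z_i(X)-z_i(X_h))/(1-z_i(X_h))$. Since $m\le M$, Lemma 4.1 and (2.1) give
$$\sum_{i\le\nu(h)}(q_i-1)_+\le(8C_1\sqrt{C_2}+4)M. \tag{4.7}$$

Next we bound the same sum from below. Let
$$S=\{i\in\mathcal I_j(M)\mid i\le\nu(h),\ b_i\le2\rho_j\},$$
and for $i\in S$ put $v_i=\min\{1,|G_i\bullet X|/R\}$ and $a_i=b_i+|G_i\bullet X_h|$. By (4.5), the functions in (E3) satisfy $\mathbb E_Gf_i(G,G\bullet X/R)\ge\theta/2$. At most $p_{\max}\le d$ elements of $\mathcal I_j(M)$ exceed $\nu(h)$. Thus (E3), (4.4), and (E1) yield
$$\sum_{i\in S}v_i\ge\frac{\theta M}2-6\kappa\sqrt{dM}-d\ge\frac{\theta M}4,\qquad\sum_{i\in S}a_i\le4M\rho_j .$$
The slack $b_i(1-z_i(X))$ is nonnegative, so it is at least $(|G_i\bullet X|-b_i)_+$. The slack $b_i(1-z_i(X_h))$ lies in $(0,a_i]$. Hence, for $i\in S$,
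$$q_i\ge\frac{|G_i\bullet X|}{a_i}-1\ge\frac{Rv_i^2}{a_i}-1 .$$
By the Cauchy inequality,
$$\sum_{i\in S}(q_i-1)_+\ge R\,\frac{(\sum_{i\in S}v_i)^2}{\sum_{i\in S}a_i}-2M\ge\Big(\frac{\theta^2C_2}{64}-2\Big)M .$$
Together with (4.7), this contradicts (4.2). □

LEMMA 4.3. *If level $j<J$ is timely, then so is level $j+1$.*

*Proof.* Suppose that $T_{j+1}>T_j+2M$. Since $T_j+2M\le K$, the set $\mathcal W=\mathcal W_j$ has $2M$ elements. At least $M$ of them satisfy $\|X_i\|_G>\rho_j/2$. By Lemma 4.2, all of them satisfy $\|X_i\|_G\le R:=C_2\rho_j$. With the functions $f_i$ of (E4), we estimate
$$\Psi=\sum_{i,h\in\mathcal W,\ i<h}\mathbb E_Gf_i(G,G\bullet X_h/R)$$
in two ways.

For a fresh $G$ put $y_i=G\bullet X_i$. Let $\beta=\theta\rho_j/2$, so that $\Lambda\beta=2R$, and let $n(G)\le2M$ be the number of $i\in\mathcal W$ with $\beta\le|y_i|\le\Lambda\beta$. By (4.5), $\mathbb E_Gn(G)\ge M/2$. If $i$ and $h$ are both counted by $n(G)$, then $f_i(G,G\bullet X_h/R)=\psi(y_h/y_i)$. The other terms are nonnegative. Lemma 3.2, Jensen's inequality, and $L\le M$ give
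$$\Psi\ge\frac{M^2\ln L}{48\ln\Lambda}-M^2. \tag{4.8}$$

Now fix $h\in\mathcal W$ and apply (2.1) with $Y=Y^*+X_h$ and $Y'=Y^*$. Here $q_i=1/(1-z_i(X_h))$, so
$$(q_i-1)_+\ge\psi(z_i(X_h)),\qquad(1-q_i)_+\le\min\{1,|z_i(X_h)|\}.$$
We use Lemma 4.1 for $i\le T_j$ and the bound $1$ for the at most $2M$ later indices. This gives
$$\sum_{i\le\nu(h)}\psi(z_i(X_h))\le2(C_1\sqrt{C_2}+2)M+4m\le C_3M .$$
The indices with $\nu(h)<i<h$ add at most $Ld$. Moreover, $f_i(G_i,G_i\bullet X_h/R)\le\psi(z_i(X_h))$. Since (E4) holds simultaneously for all points of $\mathcal B$, it applies to $X_h/R$. By (4.4),
$$\sum_{i\in\mathcal W,\ i<h}\mathbb E_Gf_i(G,G\bullet X_h/R)\le C_3M+Ld+6\kappa(L+1)^2\Lambda\sqrt{2dM}\le(C_3+1)M .$$
Summing over $h$ gives $\Psi\le(2C_3+2)M^2$. Together with (4.8), this contradicts (4.3). □

THEOREM 4.4. *Suppose that A1 and A2 hold with $d\ge m+p_{\max}$, and let $J\ge1$ satisfy (4.1). There is a constant $C$, depending only on $\kappa$, such that the following holds with probability at least $1-10J^2e^{-d}$. Every working set $\Omega_k$ generated with $n_k\ge CdJ$ satisfies*
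$$\|Y-Y^*\|_G\le C\rho\qquad\text{for all }Y\in\Omega_k .$$

*Proof.* Take $C\ge C_2$ so large that $CdJ\ge K$. If fewer than $K$ cuts are generated, then the algorithm has stopped at $Y^*$ and there is nothing to prove. Otherwise, suppose that (E1)–(E4) occur. Level $0$ is timely, and hence so is level $J$, by Lemma 4.3. Thus $T_J\le K\le n_k$, and Lemma 4.2 applies to $P_{n_k}\subset P_{\nu(T_J)}$. □

It remains to compute $d$. For $1\le r\le m$ let
$$\omega_r=\frac1{\sqrt r}\sum_{i>r}\lambda_i(Y^*),$$
which vanishes when $Y^*$ has rank at most $r$.

We quote two results. By the inequality of Carbery and Wright [6], a nonzero polynomial $Q$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|Q|\le t(\mathbb EQ^2)^{1/2})\le C\sqrt t$, with $C$ absolute. By [5, Lemma 3.1], the set $\mathcal U_r$ of $m\times m$ matrices of rank at most $r$ and unit Frobenius norm contains a $t$-net of size at most $(9/t)^{(2m+1)r}$, for $0<t<1$.

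LEMMA 4.5. *Assumptions A1 and A2 hold with an absolute constant $\kappa$ in the following cases:*

(i) *Gaussian cuts, with any $\rho>0$ and $d=\bar m$;*

(ii) *rank-one cuts, with any positive $\rho\ge\omega_r$ and $d=11rm$.*

*Proof.* In case (i), $\|X\|_G=\|X\|_F$. In case (ii), $\|X\|_G^2=(\mathrm{Tr}X)^2+2\|X\|_F^2$. In both cases A1 follows from [6].

In case (i), the supremum in A2 is at most $\|\sum\xi_iG_i\|_F$, which has the law of $\sqrt n\|G\|_F$. We have $\alpha\sqrt n\|G\|_F\le\|G\|_F^2/4+n\alpha^2$ and $\mathbb E\exp(\|G\|_F^2/4)=2^{\bar m/2}$. This gives A2.

In case (ii), let $X\in\mathcal B$. Then $|\mathrm{Tr}X|\le1$, $\|X\|_F\le1$, and $-X\preceq Y^*/\rho$. By Weyl's monotonicity theorem,
$$\sum_i(\lambda_i(-X))_+\le\sqrt r\,\|X\|_F+\frac1\rho\sum_{i>r}\lambda_i(Y^*)\le2\sqrt r .$$
Therefore $\sum_i|\lambda_i(X)|\le\mathrm{Tr}X+4\sqrt r\le5\sqrt r$.

Order the eigenvalues of $X$ by decreasing modulus and group them in blocks of $r$. The Euclidean norm of each block after the first is at most $r^{-1/2}$ times the sum of the moduli in the preceding block. So $X$ is a sum of matrices of rank at most $r$ whose Frobenius norms add up to at most $6$.

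Let $\mathcal N$ be a $1/3$-net of $\mathcal U_r$ with $|\mathcal N|\le27^{(2m+1)r}\le e^{10rm}$. The difference between a point of $\mathcal U_r$ and a nearest point of $\mathcal N$ splits into two matrices of rank at most $r$ whose norms add up to at most $\sqrt2/3<1/2$. Hence $\sup_{U\in\mathcal U_r}H\bullet U\le2\max_{U\in\mathcal N}H\bullet U$ for every $H$. Since $G_i\bullet X=\mathrm{Tr}X+(G_i-I)\bullet X$, it follows that
$$\sup_{X\in\mathcal B}\sum_i\xi_iG_i\bullet X\le\Big|\sum_i\xi_i\Big|+12\max_{U\in\mathcal N}\sum_i\xi_i(G_i-I)\bullet U .$$

For fixed $U$, the variable $(G-I)\bullet U$ has the law of $\sum_j\mu_j(g_j^2-1)$ with $\sum\mu_j^2\le1$. Its moment generating function is at most $e^{2t^2}$ for $|t|\le1/4$. Thus, for $\alpha\le1/48$, the expectation in A2 is at most
$$2|\mathcal N|\exp\big(n(\alpha^2/2+288\alpha^2)\big)\le\exp(11rm+289n\alpha^2).\qquad\square$$

THEOREM 4.6. *There is an absolute constant $C$ with the following property. Fix $Y^*\in\Omega_0$, $1\le r\le m$, and $\epsilon,\delta\in(0,1/2]$, and let $\ell=\ln(m/\epsilon)$.*

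(i) *For Gaussian cuts, with probability at least $1-\delta$, every working set generated with*
$$n_k\ge C\big(m^2+p_{\max}+\ln(\ell/\delta)\big)\ell$$
*satisfies $\|Y-Y^*\|_F\le\epsilon$ for all $Y\in\Omega_k$.*

(ii) *For rank-one cuts, with probability at least $1-\delta$, every working set generated with*
$$n_k\ge C\big(rm+p_{\max}+\ln(\ell/\delta)\big)\ell$$
*satisfies $\|Y-Y^*\|_F\le\max\{\epsilon,C\omega_r\}$ for all $Y\in\Omega_k$.*

*Proof.* Let $C'\ge1$ be the constant of Theorem 4.4 for the $\kappa$ of Lemma 4.5. In both cases, $\|X\|_F\le\|X\|_G\le2m$ for $X\in\Omega_0-Y^*$. Take $J=\lceil\log_2(2C'm/\epsilon)\rceil=O(\ell)$. In case (i), apply Theorem 4.4 with
$$\rho=\epsilon/C',\qquad d=\bar m+p_{\max}+\ln(10J^2/\delta).$$
In case (ii), apply it with
$$\rho=\max\{\epsilon/C',\omega_r\},\qquad d=11rm+p_{\max}+\ln(10J^2/\delta).\qquad\square$$

Suppose that $Y^*$ has rank at most $r$, that $\ln(\ell/\delta)=O(rm)$, and that every call returns $p$ rank-one cuts. Then Theorem 4.6 gives $O((1+rm/p)\ell)$ oracle calls. By [18, Theorem 3.9], Step 2 takes $O(p\ln 2p)$ dual Newton steps from the restoration point constructed there. The total is therefore $O((rm+p)\ell\ln2p)$ Newton steps. As in [18], this count excludes the $p$-dimensional problem that defines the restoration point.

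The proof of Theorem 4.4 applies without change in the space of diagonal matrices. For Gaussian cuts in the box $[0,1]^m$ it gives $O((m+p_{\max}+\ln(\ell/\delta))\ell)$ cuts. The requirement $d\ge m$ comes from the barrier term in (2.1). In the box this term is already of the order of the dimension. In $\mathcal S^m$ it is only of the order of the square root of the dimension, which leaves room for the gain in Theorem 4.6(ii).

## 5. Lower bounds.

A standard counting argument shows that the term $rm\ell$ cannot be reduced.

PROPOSITION 5.1. *Let $1\le r<m$ and $0<\epsilon<1/3$. Consider a possibly randomized method that learns about $Y^*$ only through $n$ adaptively chosen binary answers. Suppose that, for every $Y^*\in\Omega_0$ of rank at most $r$, its output is within Frobenius distance $\epsilon$ of $Y^*$ with probability at least $1/2$. Then*
$$n\ge r(m-r)\log_2\frac1{3\epsilon}-1 .$$

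*Proof.* For $B\in\mathbb R^{(m-r)\times r}$ with $\|B\|_F\le1$, the matrix
$$Y(B)=\frac12\begin{pmatrix}I_r&B^T\\B&BB^T\end{pmatrix}$$
has rank $r$ and lies in $\Omega_0$. Moreover, $\|Y(B)-Y(B')\|_F\ge\|B-B'\|_F/\sqrt2$. By comparison of volumes, there are at least $(3\epsilon)^{-r(m-r)}$ matrices $B$ at mutual distance at least $3\epsilon$. The corresponding targets are more than $2\epsilon$ apart. Once its random choices are fixed, the method has at most $2^n$ outputs, so it succeeds on at most $2^n$ of these targets. Averaging gives $2^n\ge\frac12(3\epsilon)^{-r(m-r)}$. □

For $\epsilon\le1/(3m)$ we have $\ell\le4\ln(1/(3\epsilon))$. Applying the proposition with rank $\min\{r,\lfloor m/2\rfloor\}$ then shows that order $rm\ell$ cuts are necessary.

We next show that the algorithm does not adapt to the rank when the cuts are Gaussian. This does not follow from counting, since other algorithms do exploit low rank in Gaussian measurements [10]. The obstacle is that order $m^2$ such cuts still leave a segment from $Y^*$ to the middle of $\Omega_0$.

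LEMMA 5.2. *There are absolute constants $c_0,c>0$ such that the following holds for all large $m$. Let $Y^*\in\Omega_0$ be singular, let $N=\lfloor c_0m^2\rfloor$, and let $G_1,\dots,G_N$ be independent standard Gaussian elements of $\mathcal S^m$. With probability at least $1-e^{-cm}$ there is $W$ such that*
$$I/4\preceq W\preceq3I/4,\qquad G_i\bullet(W-Y^*)=0,\quad i=1,\dots,N .$$

*Proof.* Let $D=I/2-Y^*$. Then $D\ne0$, $\|D\|\le1/2$, and $\|D\|_F\le\sqrt m/2$. Let $\Pi$ be the orthogonal projector onto the span of the $G_i$, and put $W=I/2-\Pi D$. The matrix $W-Y^*=D-\Pi D$ is orthogonal to every $G_i$. It remains to show that $\|\Pi D\|\le1/4$.

By rotational invariance,
$$\Pi D=aD+\sqrt{a-a^2}\,\|D\|_F\,U,\qquad a=\|\Pi D\|_F^2/\|D\|_F^2,$$
where $U$ is uniform on the unit sphere of the orthogonal complement of $D$. We use two standard estimates [19]. A chi-square variable with $n$ degrees of freedom lies in $[n/2,2n]$ except with probability exponentially small in $n$. Also, $\|G\|=O(\sqrt m)$ except with probability exponentially small in $m$.

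The number $a$ is distributed as the share of the first $N$ coordinates in the squared length of a standard Gaussian vector in $\mathbb R^{\bar m}$. The matrix $U$ is distributed as $G'/\|G'\|_F$, where $G'=G-(G\bullet D)D/\|D\|_F^2$. Here $\|G'\|\le\|G\|+|G\bullet D|/\|D\|_F$, and the last term is the modulus of a standard normal variable. Thus, outside an event of probability exponentially small in $m$, we have $a\le4N/\bar m\le8c_0$ and $\|U\|\le C/\sqrt m$, with $C$ absolute. Then $\|\Pi D\|\le(a+C\sqrt a)/2\le1/4$ if $c_0$ is small enough. □

THEOREM 5.3. *Let $m$ be large, let $Y^*\in\Omega_0$ be singular, and let $N$ be as in Lemma 5.2. For Gaussian cuts and any batch sizes, with probability at least $1-3/m$,*
$$\|Y_k-Y^*\|_F\ge m^{-12(1+n_k/N)}\qquad\text{whenever }n_k\le m^3. \tag{5.1}$$
*On this event, if $e^{-m}\le\epsilon\le m^{-24}$, every iterate within distance $\epsilon$ of $Y^*$ has*
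$$n_k\ge\frac{N\ln(1/\epsilon)}{24\ln m}.$$

*Proof.* The iterates are positive definite, so the algorithm never stops. Given the past, $b_i/\|X_i\|_F$ is the modulus of a standard normal variable. By this fact, Markov's inequality, and Lemma 5.2, each of the following holds with probability at least $1-1/m$:

(a) $b_i\ge m^{-4}\|X_i\|_F$ for all $i\le m^3$;

(b) $\|G_i\|_F\le m^3$ for all $i\le m^3$;

(c) the conclusion of Lemma 5.2 holds for every $N$ consecutive matrices among $G_1,\dots,G_{m^3}$.

Assume all three. We prove (5.1) by induction on $k$. Let $\mu$ be the minimum of $1$ and the numbers $\|X_i\|_F$ with $i\le n_k-N$. Each such $X_i$ is the error of an iterate with fewer than $n_k-N$ cuts. The induction hypothesis therefore gives $\mu\ge m^{-12n_k/N}$. This bound is trivial when $n_k\le N$, which includes the case $k=0$.

By (c), there is a matrix $W$ as in Lemma 5.2 for the last $\min\{N,n_k\}$ cuts defining $\Omega_k$. Put $t=m^{-8}\mu$ and $X=t(W-Y^*)$. Then $Y^*+X\in\Omega_0$, and $z_i(X)=0$ for these cuts. For the earlier cuts, (a), (b), and $\|W-Y^*\|_F\le m$ give
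$$|z_i(X)|\le\frac{tm^4}{m^{-4}\mu}=1 .$$
Hence $Y^*+X\in\Omega_k$.

Let $v$ be a unit vector with $Y^*v=0$. By (2.2),
$$\|Y_k-Y^*\|_F\ge v^TY_kv\ge\frac{v^T(Y^*+X)v}{2(n_k+2m)}\ge\frac{t}{8(m^3+2m)}\ge m^{-12}\mu .$$
This proves (5.1). The last assertion follows from (5.1) and $\epsilon\le m^{-24}$ if $n_k\le m^3$, and from $\ln(1/\epsilon)\le m$ otherwise. □

We end by returning to the spectral test of [18]. At the first call the Hessian of the barrier is a multiple of the identity, so the test bounds the largest eigenvalue of the Gram matrix $(A_i\bullet A_j)$. For Gaussian cuts with $p_0=o(m^2)$, this eigenvalue tends to $1$ in probability [19]. For rank-one cuts it is at least $\sum_i(A_i\bullet I)^2/m=p_0/m$, because all these cuts have a component along $I$. The test thus rejects large rank-one batches. Yet this same component puts the trace into $\|\cdot\|_G$, and in Lemma 4.5 it is the control of the trace that lowers the effective dimension from $m^2$ to $rm$.
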